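# A Short Proof of the Farkas Lemmas and Duality Formulas for DC Programs under a Closedness Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dinh, Vallet and Nghia obtained seven forms of the Farkas lemma and four Toland-Fenchel-Lagrange duality formulas for DC programs with cone-convex constraints. We give a short proof of these results and of their equivalence, under the original assumptions: locally convex spaces, lower semicontinuous convex data, a feasible point in the domain of the first convex function, and the closedness condition (CC). Dual certificates are read as affine functions, and one separation in the dual space turns the absence of a certificate into a point where the inequality fails. No formula for the conjugate of a sum or of a supremum, and no duality theorem for programs, is quoted.

*Keywords:* Farkas lemma, DC programs, Toland-Fenchel-Lagrange duality, closedness condition, affine minorants

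*Mathematics Subject Classification:* 90C25, 90C26, 90C46

## 1. Introduction

Farkas lemmas certify that an inequality follows from a system of constraints, and they are a standard route to strong duality (see the survey [8]). Dinh, Vallet and Nghia [10] developed this route for the problem

$$\text{(P)}\qquad \inf\{f(x)-g(x)\mid x\in C,\ h(x)\in -S\},$$

where $f$ and $g$ are convex and $h$ is convex with respect to the cone $S$. They assume a closedness condition (CC), which goes back to Burachik and Jeyakumar [3]. Their main theorem [10, Theorem 5.8] is the equivalence of seven Farkas-type statements and four duality formulas when $\inf(\mathrm P)$ is finite.

The substance of these results lies in the identity

$$\operatorname{cl}(\operatorname{epi}f^*+K)=\operatorname{epi}(f+\delta_A)^*, \tag{1}$$

where $A$ is the feasible set, assumed to meet $\operatorname{dom}f$, and $K$ is the characteristic cone of the constraints. In [10], it is deduced from two quoted formulas, one for $\operatorname{cl}K$ and one for the conjugate of a sum. The companion paper [9] reaches duality by also invoking Toland's theorem.

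Recent proofs of the analogues of (1) are likewise built in stages. For infinite convex systems, Dinh, Goberna and Volle [6, Lemmas 4.1–4.3] use the formula for the conjugate of a supremum once and the sum formula twice. For linear constraints, they use a separation with a separate recession-cone case, and then the sum formula twice [7, Lemmas 5–8]. Closest to our argument are the proofs that biconjugate a dual value function. This is done for the Lagrangian set $\bigcup_\lambda\operatorname{epi}(f+\sum_t\lambda_tf_t)^*$, in which $f$ is not split from the constraints (see [5, Section 2.2]). It is also done in the perturbational approach [1], where one constructs a perturbation function on a product space, checks its lower semicontinuity and computes its conjugate.

In this paper, we work directly with $\operatorname{epi}f^*+K$, viewed as a set of affine functions. Its convexity and its pointwise supremum can then be read off, and (1) follows from one separation with no case distinction. The stages and auxiliary functions just described are not needed. The four dual problems turn out to be four ways of bracketing one sum of three affine functions, and the case $\inf(\mathrm P)=-\infty$ requires no separate treatment.

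Our contribution is this shorter proof. The main results are those of [9, 10], and the ingredients are classical. Representing a function by its set of affine minorants is the viewpoint of abstract convexity [12]. The tilting of a hyperplane in Lemma 3.1 is borrowed from the usual proof of the Fenchel-Moreau theorem [11, Chapter I], here carried out in the dual space. Lemma 4.1 is the elementary observation behind the Toland-Singer formula [14, 15].

Section 2 contains the assumptions and the two textbook facts that we use. Section 3 proves (1). The Farkas lemmas are derived in Section 4, and the duality formulas and the main theorem in Section 5. Section 6 records the convex case.

## 2. Preliminaries

The following assumptions, which are those of [10], are in force throughout.

- $X$ and $Z$ are real locally convex Hausdorff spaces, and $X^*$ carries the weak\* topology.
- $f,g:X\to\mathbb R\cup\{+\infty\}$ are proper, lower semicontinuous (l.s.c.) and convex, and $C\subset X$ is closed and convex.
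- $S\subset Z$ is a closed convex cone, with dual cone $S^+:=\{\lambda\in Z^*\mid\lambda\ge0\text{ on }S\}$.
- $h:X\to Z$ is $S$-convex, so that $\lambda h:=\lambda\circ h$ is convex for each $\lambda\in S^+$. Each such $\lambda h$ is l.s.c.
- $A:=C\cap h^{-1}(-S)$ meets $\operatorname{dom}f$.

As usual, $\delta_D$ is the indicator function of a set $D$, and $\varphi^*(x^*):=\sup_x[(x^*,x)-\varphi(x)]$. We put

$$\Phi:=f+\delta_A,\qquad K:=\bigcup_{\lambda\in S^+}\operatorname{epi}(\lambda h)^*+\operatorname{epi}\delta_C^*,\qquad E:=\operatorname{epi}f^*+K.$$

Every function conjugated below is finite somewhere, so no conjugate takes the value $-\infty$. We adopt the convention $+\infty-(+\infty)=+\infty$. For $s,s',s''\in\mathbb R\cup\{+\infty\}$ and $\alpha\in\mathbb R$, it gives $s-s'-s''=s-(s'+s'')$ and

$$s-s'\ge\alpha\iff s\ge s'+\alpha. \tag{2}$$

We identify $a=(x^*,r)\in X^*\times\mathbb R$ with the continuous affine function $a(x):=(x^*,x)-r$, and call $x^*$ its slope. By the definition of the conjugate,

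$$a\in\operatorname{epi}\varphi^*\iff a\le\varphi\ \text{ on }X. \tag{3}$$

In particular, $\operatorname{epi}\varphi^*$ is closed.

The proof of the main theorem uses only the following two facts.

**(H1)** In a locally convex space, a point outside a nonempty closed convex set is strictly separated from it by a continuous linear form. The continuous linear forms on $X^*\times\mathbb R$ are the maps $(x^*,r)\mapsto(x^*,y)-tr$ with $(y,t)\in X\times\mathbb R$. See [13, Theorems 3.4 and 3.10].

**(H2)** A proper l.s.c. convex function on $X$ is the pointwise supremum of its continuous affine minorants. See [11, Chapter I, Proposition 3.1].

We apply (H2) only to the data $f$, $g$, $\lambda h$ and $\delta_C$. If $h(x)\notin-S$, separating $-h(x)$ from the cone $S$ gives $\lambda\in S^+$ with $\lambda h(x)>0$. Hence

$$\sup_{\lambda\in S^+}\lambda h(x)=\begin{cases}0&\text{if }h(x)\in-S,\\+\infty&\text{otherwise.}\end{cases} \tag{4}$$

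## 3. The closedness condition

The condition in question is

**(CC)** $\quad E$ is weak\*-closed.

We first determine the closure of $E$, without assuming (CC).

**Lemma 3.1.** *One has $\operatorname{cl}E=\operatorname{epi}\Phi^*$.*

**Proof.** By (3), $E$ consists of the sums of continuous affine functions

$$e=a_1+a_2+a_3,\qquad a_1\le f,\quad a_2\le\lambda h,\quad a_3\le\delta_C,\quad\lambda\in S^+. \tag{5}$$

These conditions are preserved by convex combinations of the tuples $(a_1,a_2,a_3,\lambda)$, and by subtracting a nonnegative constant from $a_1$. So $E$ is convex and stable under subtraction of nonnegative constants. For fixed $\lambda$ the three summands vary independently, so (H2) and (4) give

$$\sup_{e\in E}e=\sup_{\lambda\in S^+}(f+\lambda h+\delta_C)=\Phi. \tag{6}$$

In particular, $\operatorname{cl}E\subset\operatorname{epi}\Phi^*$.

Now let $a\notin\operatorname{cl}E$. By (H1), after scaling, there is a form $L(x^*,r)=(x^*,y)-tr$ with $L(e-a)\le-1$ for all $e\in E$. Subtracting a constant $c\ge 0$ from $e$ changes $L(e)$ by $-ct$, so $t\ge0$. Choose $x_0\in A\cap\operatorname{dom}f$ and a positive number $n>\Phi(x_0)-a(x_0)$, and set

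$$x:=\frac{x_0+ny}{1+nt}.$$

Every $b\in X^*\times\mathbb R$ satisfies $(1+nt)\,b(x)=b(x_0)+nL(b)$. With $b=e-a$, this gives

$$(1+nt)\,[e(x)-a(x)]\le\Phi(x_0)-a(x_0)-n<0\qquad\forall e\in E.$$

Taking the supremum over $e$ and using (6), we get $\Phi(x)<a(x)$. Thus $a\notin\operatorname{epi}\Phi^*$. $\square$

For $x^*\in X^*$ and $p=(\lambda,u,v)\in\Pi:=S^+\times X^*\times X^*$, define

$$\begin{aligned}
D_1(x^*,p)&:=f^*(u)+(\lambda h)^*(v)+\delta_C^*(x^*-u-v),\\
D_2(x^*,p)&:=(f+\lambda h+\delta_C)^*(x^*),\\
D_3(x^*,p)&:=f^*(u)+(\lambda h+\delta_C)^*(x^*-u),\\
D_4(x^*,p)&:=(f+\delta_C)^*(u)+(\lambda h)^*(x^*-u).
\end{aligned}$$

As in [10], "min" and "max" over $\Pi$ mean that the extremum, possibly infinite, is attained at some $(\lambda,u,v)$.

**Proposition 3.2.** *If* (CC) *holds, then*

$$\Phi^*(x^*)=\min_{p\in\Pi}D_i(x^*,p)\qquad\forall x^*\in X^*,\quad i=1,\dots,4. \tag{7}$$

**Proof.** If $D_i(x^*,p)$ is finite, the affine function $(x^*,D_i(x^*,p))$ is a sum of minorants of functions that add up to $f+\lambda h+\delta_C\le\Phi$. By (3), it follows that $\Phi^*(x^*)\le D_i(x^*,p)$ for every $p$. This proves (7) when $\Phi^*(x^*)=+\infty$.

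Otherwise, Lemma 3.1 and (CC) give a decomposition $(x^*,\Phi^*(x^*))=a_1+a_2+a_3$ as in (5). Let $u_j$ be the slope of $a_j$. Apply (3) to each term of the four bracketings

$$a_1+a_2+a_3,\qquad(a_1+a_2+a_3),\qquad a_1+(a_2+a_3),\qquad(a_1+a_3)+a_2.$$

We obtain $D_i(x^*,p)\le\Phi^*(x^*)$, with $p=(\lambda,u_1,u_2)$ for $i=1,2,3$ and $p=(\lambda,u_1+u_3,u_2)$ for $i=4$. $\square$

Formulas of the type (7) express stable strong duality. Their connection with closedness conditions is studied in [2, 9].

## 4. Farkas lemmas for systems with a DC inequality

For $\alpha\in\mathbb R$, we wish to characterize the statement

**(F1)** $\quad x\in C,\ h(x)\in-S\implies f(x)-g(x)\ge\alpha$.

**Lemma 4.1.** *For every $\alpha\in\mathbb R$,*

$$\text{(F1)}\iff(0,-\alpha)+\operatorname{epi}g^*\subset\operatorname{epi}\Phi^*\iff g^*-\Phi^*\ge\alpha\ \text{ on }X^*.$$

**Proof.** By (2), (F1) means $g+\alpha\le\Phi$. By (H2), this holds exactly when every continuous affine minorant of $g+\alpha$ is a minorant of $\Phi$. By (3), that is the stated inclusion. The inclusion means $g^*\ge\Phi^*+\alpha$, and (2) applies again. $\square$

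### 4.1. Non-asymptotic and dual forms

**Theorem 4.2** ([10, Theorem 4.6]). *Assume* (CC) *and let $\alpha\in\mathbb R$. Then* (F1) *is equivalent to each of the following statements:*

**(F2)** $(0,-\alpha)+\operatorname{epi}g^*\subset\operatorname{epi}f^*+K$;

**(F3)** $(\forall x^*\in X^*)(\exists\lambda\in S^+)(\forall x\in C)\quad f(x)+\lambda h(x)\ge(x^*,x)-g^*(x^*)+\alpha$;

**(F4)** $(\forall\epsilon>0)(\forall x\in(C\cap\operatorname{dom}g)\cup A)(\exists\lambda\in S^+)\quad f(x)+\lambda h(x)-g(x)\ge\alpha-\epsilon$;

**(F5)** $(\forall x^*\in X^*)(\exists p\in\Pi)\quad g^*(x^*)-D_3(x^*,p)\ge\alpha$;

**(F6)** $(\forall x^*\in X^*)(\exists p\in\Pi)\quad g^*(x^*)-D_4(x^*,p)\ge\alpha$;

**(F7)** $(\forall x^*\in X^*)(\exists p\in\Pi)\quad g^*(x^*)-D_1(x^*,p)\ge\alpha$.

**Proof.** Since $E=\operatorname{epi}\Phi^*$, (F2) is the inclusion in Lemma 4.1.

Statement (F3) says that for each $x^*$ some $p$ satisfies $g^*(x^*)-D_2(x^*,p)\ge\alpha$. Indeed, this follows from (3) when $g^*(x^*)$ is finite, and both conditions hold trivially otherwise. By (7),

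$$\max_{p\in\Pi}\,[g^*(x^*)-D_i(x^*,p)]=g^*(x^*)-\Phi^*(x^*),\qquad i=1,\dots,4. \tag{8}$$

So each of (F3), (F5), (F6) and (F7) is the last condition in Lemma 4.1.

Finally, by (4), the requirement in (F4) can always be met at a point of $(C\cap\operatorname{dom}g)\setminus A$. At a point of $A$ the best choice is $\lambda=0$. Hence (F4) says that $f-g\ge\alpha-\epsilon$ on $A$ for all $\epsilon>0$, which is (F1). $\square$

### 4.2. Asymptotic forms

Lemma 3.1 also gives the asymptotic lemma [10, Theorem 4.1], which is not needed for the main theorem. For other asymptotic Farkas lemmas free of closedness conditions, see [4].

**Theorem 4.3.** *Let $X$ be a reflexive Banach space and let $\alpha\in\mathbb R$. Then* (F1) *is equivalent to each of*

**(AF3)** $(\forall x^*\in X^*)(\exists(\lambda_n)\subset S^+)(\forall x\in C)\quad f(x)+\liminf_n\lambda_nh(x)\ge(x^*,x)-g^*(x^*)+\alpha$;

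**(AF4)** $(\forall\epsilon>0)(\forall x\in C)(\exists(\lambda_n)\subset S^+)\quad f(x)+\liminf_n\lambda_nh(x)-g(x)\ge\alpha-\epsilon$.

*If moreover $\operatorname{epi}f^*+\operatorname{cl}K$ is weak\*-closed, these statements are equivalent to*

**(AF2)** $(0,-\alpha)+\operatorname{epi}g^*\subset\operatorname{epi}f^*+\operatorname{cl}K$.

**Proof.** Assume (F1). In (AF3) only $x^*\in\operatorname{dom}g^*$ needs attention. For such $x^*$, Lemmas 4.1 and 3.1 give $a:=(x^*,g^*(x^*)-\alpha)\in\operatorname{cl}E$. By reflexivity, $\operatorname{cl}E$ is the weak closure of the convex set $E$, and hence its norm closure [13, Theorem 3.12]. So some sequence $e_n\in E$ converges to $a$ in norm, and therefore pointwise. By (5), $e_n\le f+\lambda_nh$ on $C$ for some $\lambda_n\in S^+$. Passing to the lower limit gives (AF3). Conversely, $\liminf_n\lambda_nh\le0$ on $A$, so taking the supremum over $x^*$ in (AF3) and using (H2) gives (F1).

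In (AF4), a point $x\in C\setminus A$ is handled by $\lambda_n=n\lambda$ with $\lambda h(x)>0$. At a point of $A$ the best choice is $\lambda_n=0$. Hence (AF4) is equivalent to (F1).

The set $\operatorname{epi}f^*+\operatorname{cl}K$ lies between $E$ and $\operatorname{cl}E$. If it is closed, it equals $\operatorname{epi}\Phi^*$, and (AF2) is the inclusion in Lemma 4.1. $\square$

## 5. Duality for the DC program

**Theorem 5.1** ([9], [10, Corollaries 5.6 and 5.7]). *Assume* (CC). *Then, whether $\inf(\mathrm P)$ is finite or $-\infty$, one has for $i=1,\dots,4$*

$$\text{(TFL}i\text{)}\qquad\inf(\mathrm P)=\inf_{x^*\in X^*}\ \max_{p\in\Pi}\,[g^*(x^*)-D_i(x^*,p)].$$

**Proof.** By (8), the right-hand side is $\inf_{X^*}(g^*-\Phi^*)$. By Lemma 4.1, this extended real number has the same real lower bounds as $\inf(\mathrm P)$. The two are therefore equal. $\square$

We arrive at the main theorem.

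**Theorem 5.2** ([10, Theorem 5.8]). *Assume* (CC) *and let $\alpha:=\inf(\mathrm P)$ be finite. Then the statements* (F1)–(F7) *and* (TFL1)–(TFL4) *all hold, and in particular they are equivalent.*

**Proof.** (F1) holds by the definition of $\alpha$. Apply Theorems 4.2 and 5.1. $\square$

## 6. The convex case

For $g\equiv0$, only the slope $x^*=0$ matters. We recover the Farkas lemmas and the Fenchel-Lagrange and Lagrange duality formulas collected in [10, Theorem 6.6].

**Corollary 6.1.** *Assume* (CC). *For $i=1,\dots,4$,*

$$\inf_{x\in A}f(x)=\max_{p\in\Pi}\,[-D_i(0,p)].$$

*Moreover, for each $\alpha\in\mathbb R$ and each $i$,*

$$f\ge\alpha\text{ on }A\iff(0,-\alpha)\in\operatorname{epi}f^*+K\iff-D_i(0,p)\ge\alpha\text{ for some }p\in\Pi.$$

**Proof.** Since $\Phi^*(0)=-\inf_Af$, this is Lemma 3.1 together with Proposition 3.2 at $x^*=0$. $\square$

The case $i=2$ is Lagrange duality, because $-D_2(0,p)=\inf_{x\in C}[f(x)+\lambda h(x)]$.
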